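# Strong Stationarity for Mathematical Programs with Vanishing Constraints Using Directional Convexificators and Elementary Directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies strong stationarity for mathematical programs with vanishing constraints (MPVCs) whose data may be discontinuous. The known multiplier rule in terms of directional convexificators assumes a locally star-shaped feasible set, a closed convex cone of continuity directions and an Abadie constraint qualification. We replace these assumptions by a strictly weaker condition on certain elementary directions, which are determined by the kinks of the objective. We retain the boundedness of the convexificator of the objective and the closedness of the multiplier cone. For each prescribed family of kinks, the radial form of the condition is necessary and sufficient for the closure form of the rule to hold for all objectives with those kinks. For smooth constraints satisfying MPVC-LICQ, we obtain strong stationarity for a class of submodular Lipschitz objectives, and a sharp bound on the stationarity residual when the kinks are arbitrary. For two classes of linear vanishing constraints, we obtain exact criteria in terms of diagonal dominance and disjoint paths.

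**Keywords:** mathematical programs with vanishing constraints; directional convexificators; strong stationarity; constraint qualifications; elementary directions; submodular functions

**MSC:** 49J52; 90C30; 90C33; 90C46

## 1. Introduction

MPVCs were introduced by Achtziger and Kanzow [1] as a model for structural and topology optimization. For smooth data, Hoheisel and Kanzow [2] showed that the Abadie constraint qualification (ACQ) typically fails, whereas the Guignard condition often holds and yields strong stationarity. Conditions weaker than strong stationarity were developed in [3–5]. A nonsmooth objective changes the picture. Ye and Zhang [6] showed, for equilibrium constraints, that even the tailored linear independence condition then fails to give strong stationarity.

Convexificators [7] describe a nonsmooth function through bounds on its Dini derivatives, and Hu et al. [8] applied them to MPVCs. Dempe and Pilecka [9] introduced directional convexificators, which also cover discontinuous functions. They have been used for equilibrium constraints by Lafhim and Kalmoun [10] and by Gadhi and Ohda [11], the latter without convexity of the set of continuity directions. Gadhi and Amrani Zerrifi [12] recently used them for switching constraints.

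For MPVCs, Mohapatra, Sachan and Laha ([13], Theorem 1) proved that a local minimizer $\bar\zeta$ is strongly stationary under the following assumptions, whose notation is recalled below. The objective has a bounded upper regular directional convexificator, the feasible set $S$ is locally star-shaped, the Abadie condition $\Gamma^\circ\subseteq T(S,\bar\zeta)$ holds, and

- (A1) the cone $\mathcal D_f$ of continuity directions is closed and convex;
- (A2) $\operatorname{cone}\Gamma+N_{\mathcal D_f}(0)$ is closed;
- (A3) $\operatorname{cl}(D(S,\bar\zeta)\cap\mathcal D_f)=\operatorname{cl}D(S,\bar\zeta)\cap\mathcal D_f$.

For smooth constraints, this Abadie condition forces the tangent cone to be convex. It therefore excludes the disjunctive behavior that characterizes MPVCs.

Our objective is to determine how much of the Abadie condition a given kind of nonsmoothness needs. We describe the kinks of the objective by a finite family of subspaces and impose a condition only on the associated elementary directions. Theorem 1 obtains the conclusion of [13] from this condition, boundedness of the convexificator and (A2). It contains both ([13], Theorem 1) and the smooth Guignard theorem. Theorem 2 shows that the radial form of the condition cannot be weakened for any family of kinks. The remaining results make the condition explicit. They give strong stationarity for objectives with full-dimensional convexificators on feasible sets with nonconvex tangent cones.

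Several ideas come from earlier work. Elementary vectors and their use as test directions go back to Rockafellar [14] and Graver [15]. The level-set decomposition in Section 4 is standard in submodular analysis [16,17]. Theorem 2 is in the spirit of the converse of Gould and Tolle [18] for smooth objectives. The pairing of two branch multipliers in Theorem 4 is the device behind the $\mathcal Q$-stationarity of Benko and Gfrerer [4]. To our knowledge, the constraint qualification below and the resulting criteria for MPVCs are new.

The paper is organized as follows. Section 2 contains definitions and two geometric lemmas. Section 3 proves the optimality conditions and their converse and then treats differentiable constraints. Section 4 treats kinks along the edges of a graph. Section 5 concludes.

## 2. Preliminaries

For $A\subseteq\mathbb R^n$, we write $\operatorname{co}A$, $\operatorname{cl}A$ and $\operatorname{cone}A$ for the convex hull, the closure and the convex cone generated by $A$ and the origin. The negative polar cone and the support function are

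$$A^\circ=\{d:\langle a,d\rangle\le0\ \ \forall a\in A\},\qquad \sigma_A(d)=\sup_{a\in A}\langle a,d\rangle .$$

Cones contain the origin but need not be convex. For a cone $\mathcal D$, we have $N_{\mathcal D}(0)=\mathcal D^\circ$. For $\bar\zeta\in A$, the cone of feasible directions and the contingent cone are

$$D(A,\bar\zeta)=\{d:\bar\zeta+td\in A\text{ for all small }t>0\},$$
$$T(A,\bar\zeta)=\{d:\exists\, t_j\downarrow0,\ \exists\, d_j\to d,\ \bar\zeta+t_jd_j\in A\}.$$

The set $A$ is *locally star-shaped* at $\bar\zeta$ if $A-\bar\zeta\subseteq D(A,\bar\zeta)$. In that case, $T(A,\bar\zeta)=\operatorname{cl}D(A,\bar\zeta)$.

We use four standard facts.

- **(F1)** If $C$ is nonempty, compact and convex and $K$ is a closed convex cone, then $\sigma_C\ge0$ on $K$ iff $0\in C+K^\circ$. This follows by strict separation.
- **(F2)** ([19]) For polyhedral convex cones $K_1,\dots,K_r$, there is $c>0$ such that $\operatorname{dist}(x,\bigcap_iK_i)\le c\sum_i\operatorname{dist}(x,K_i)$ for all $x$.
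- **(F3)** ([20], Theorem 18.5) A closed convex cone containing no line is generated by its extreme rays.
- **(F4)** ([20], Corollary 13.2.1) The closure of a proper, positively homogeneous, convex function $v$ is the support function of $\{\xi:\langle\xi,\cdot\rangle\le v\}$.

**Definition 1** ([7,9]). Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $\bar\zeta$. The Dini derivatives $h^-(\bar\zeta,d)$ and $h^+(\bar\zeta,d)$ are the lower and upper limits of $(h(\bar\zeta+td)-h(\bar\zeta))/t$ as $t\downarrow0$. A vector $d$ is a *continuity direction* if $h(\bar\zeta+td)\to h(\bar\zeta)$ as $t\downarrow0$.

Let $\mathcal D$ be a cone of continuity directions. A closed set $\partial^*_{\mathcal D}h(\bar\zeta)$ with support function $\sigma$ is a *directional upper convexificator* on $\mathcal D$ if $h^-(\bar\zeta,\cdot)\le\sigma$ on $\mathcal D$. It is *upper regular* if $h^+(\bar\zeta,\cdot)=\sigma$ on $\mathcal D$.

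The next definition records where a support function may fail to be linear.

**Definition 2.** Let $\mathcal Z=\{Z_1,\dots,Z_r\}$ be a finite, possibly empty, family of linear subspaces of $\mathbb R^n$. Let $P_i$ be the orthogonal projection onto $Z_i$. For $d\in\mathbb R^n$, put

$$\Sigma(d)=\{x:P_ix\in\mathbb R_+P_id\ \ \forall i\},\qquad \varphi_d(x)=\sum_{i=1}^r\operatorname{dist}(P_ix,\mathbb R_+P_id).$$

We call $\Sigma(d)$ the *cell* of $d$. A nonempty compact convex set $C$ is *$\mathcal Z$-adapted* if, on each cell, $\sigma_C$ coincides with a linear function.

The cell $\Sigma(d)$ is a polyhedral cone containing $d$, with lineality space $M=\bigcap_iZ_i^\perp$. If $x\in\Sigma(d)$, then $\Sigma(x)\subseteq\Sigma(d)$. The function $\varphi_d$ is finite and sublinear, and it vanishes exactly on $\Sigma(d)$.

**Lemma 1.** *Let $C$ be nonempty, compact and convex.*

*(a) The set $C$ is $\mathcal Z$-adapted if it lies in a translate of some $Z_i$, or if it is a polytope each of whose edge directions lies in some $Z_i$. Sums of $\mathcal Z$-adapted sets are $\mathcal Z$-adapted.*

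*(b) If $C$ is $\mathcal Z$-adapted, then for each $d$ there are $\xi\in\mathbb R^n$ and $\kappa>0$ such that $\sigma_C(d)=\langle\xi,d\rangle$ and $\sigma_C\le\langle\xi,\cdot\rangle+\kappa\varphi_d$ on $\mathbb R^n$.*

**Proof.** (a) Let $\xi$ maximize $\langle\cdot,d\rangle$ over $C$, and choose it to be a vertex in the polytope case. In both cases, $C-\xi$ lies in the convex cone generated by the vectors $z\in\bigcup_iZ_i$ with $\langle z,d\rangle\le0$. For such a $z\in Z_i$ and for $x\in\Sigma(d)$, the number $\langle z,x\rangle=\langle z,P_ix\rangle$ is a nonnegative multiple of $\langle z,d\rangle$. Hence $\sigma_C(x)=\langle\xi,x\rangle$ on $\Sigma(d)$. The last assertion holds because support functions add.

(b) Choose $\xi$ with $\sigma_C=\langle\xi,\cdot\rangle$ on $\Sigma(d)$. The difference of these functions is Lipschitz, so it is bounded by a multiple of $\operatorname{dist}(\cdot,\Sigma(d))$. Now apply (F2) to the cones $K_i=\{x:P_ix\in\mathbb R_+P_id\}$, for which $\operatorname{dist}(x,K_i)=\operatorname{dist}(P_ix,\mathbb R_+P_id)$. □

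In particular, every nonempty compact convex set is $\{\mathbb R^n\}$-adapted. The sets adapted to the empty family are the singletons.

**Definition 3.** Let $\mathcal L$ be a closed convex cone, and put $\Lambda=M\cap\mathcal L\cap(-\mathcal L)$. A vector $d\in\mathcal L$ is an *elementary direction* of $\mathcal L$ if

$$d=d'+d'',\quad d',d''\in\mathcal L\cap\Sigma(d)\quad\Longrightarrow\quad d',d''\in\Lambda+\mathbb R_+d .$$

**Lemma 2.** *Every $d\in\mathcal L$ is a finite sum of elementary directions of $\mathcal L$ that belong to $\Sigma(d)$.*

**Proof.** The closed convex cone $K=\mathcal L\cap\Sigma(d)$ has lineality space $\Lambda$. By (F3), $d$ is the sum of a vector of $\Lambda$ and finitely many generators of extreme rays of $K\cap\Lambda^\perp$.

Let $w\in\Lambda$, so that $\Sigma(w)=M$. If $w=w'+w''$ with $w',w''\in\mathcal L\cap M$, then $-w'=w''-w\in\mathcal L$. Thus $w'\in\Lambda$, and likewise $w''\in\Lambda$. So $w$ is elementary.

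Let $w$ generate an extreme ray of $K\cap\Lambda^\perp$, and let $w=w'+w''$ with $w',w''\in\mathcal L\cap\Sigma(w)\subseteq K$. The orthogonal projections of $w'$ and $w''$ onto $\Lambda^\perp$ lie in $K\cap\Lambda^\perp$ and add up to $w$. They therefore lie in $\mathbb R_+w$, and $w$ is elementary. □

## 3. Problem Formulation and Optimality Conditions

### 3.1. Problem Formulation

We consider the MPVC

$$
\begin{aligned}
\min\ & f(\zeta)\\
\text{s.t. }& g_i(\zeta)\le0\ \ (i=1,\dots,m),\qquad h_j(\zeta)=0\ \ (j=1,\dots,p),\\
& H_k(\zeta)\ge0,\quad G_k(\zeta)H_k(\zeta)\le0\ \ (k=1,\dots,l),
\end{aligned}\tag{1}
$$

where the functions map $\mathbb R^n$ to $\mathbb R$ and may be discontinuous. Let $S$ be the feasible set, and fix $\bar\zeta\in S$. Put $I_g=\{i:g_i(\bar\zeta)=0\}$ and $I_0=\{k:H_k(\bar\zeta)=0\}$. In the index sets $I_{+0},I_{0+},I_{0-},I_{00}$, the first subscript is the sign of $H_k(\bar\zeta)$ and the second is the sign of $G_k(\bar\zeta)$.

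For each constraint function $\psi$ occurring below, fix a directional upper convexificator at $\bar\zeta$ and denote its convex hull by $C_\psi$. As in [13], set

$$\Gamma=\bigcup_{i\in I_g}C_{g_i}\ \cup\ \bigcup_{j=1}^p(C_{h_j}\cup C_{-h_j})\ \cup\bigcup_{k\in I_{+0}}C_{G_k}\ \cup\bigcup_{k\in I_0}C_{-H_k}\ \cup\bigcup_{k\in I_{0+}}C_{H_k}.$$

Let $\mathcal D$ be a cone, not necessarily closed or convex. When $f$ has a bounded directional upper convexificator on $\mathcal D$, we write $C=\operatorname{co}\partial^*_{\mathcal D}f(\bar\zeta)$. This set is nonempty, compact and convex. The linearized cone and its polar are

$$\mathcal L=\Gamma^\circ\cap\mathcal D^{\circ\circ},\qquad \mathcal L^\circ=\operatorname{cl}\big(\operatorname{cone}\Gamma+N_{\mathcal D}(0)\big).$$

**Definition 4** ([13], Definition 6(c)). The point $\bar\zeta$ is *generalized strongly stationary* (GS-stationary) if there are nonnegative multipliers such that

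$$
\begin{aligned}
0\in C&+\sum_{i\in I_g}\lambda_{g_i}C_{g_i}+\sum_{j=1}^p\big(\lambda_{h_j}C_{h_j}+\lambda_{-h_j}C_{-h_j}\big)+\sum_{k\in I_{+0}}\lambda_{G_k}C_{G_k}\\
&+\sum_{k\in I_0}\big(\lambda_{-H_k}C_{-H_k}+\lambda_{H_k}C_{H_k}\big)+N_{\mathcal D}(0)
\end{aligned}
$$

and $\lambda_{-H_k}\ge\lambda_{H_k}$ for $k\in I_{0-}\cup I_{00}$. Terms with zero multiplier are omitted.

Since the sets $C_\psi$ are convex, the inclusion

$$0\in C+\operatorname{cone}\Gamma+N_{\mathcal D}(0)\tag{2}$$

implies GS-stationarity with $\lambda_{H_k}=0$ on $I_{0-}\cup I_{00}$. The two conditions are equivalent when $C_{\pm H_k}=\{\pm\nabla H_k(\bar\zeta)\}$.

Throughout, $\mathcal F$ denotes one of the two cones

$$\mathcal F_{\rm rad}=D(S,\bar\zeta)\cap\mathcal D,\qquad \mathcal F_{\rm tan}=T\big(S\cap(\bar\zeta+\mathcal D),\bar\zeta\big).$$

We call $\mathcal F_{\rm rad}$ *admissible* for every $f$. We call $\mathcal F_{\rm tan}$ admissible for $f$ if $f^+(\bar\zeta,\cdot)\le\sigma_C$ on $\mathcal D$ and $f$ is Lipschitz on the intersection of $\bar\zeta+\mathcal D$ with a neighborhood of $\bar\zeta$. This still allows $f$ to jump at $\bar\zeta$ in directions outside $\mathcal D$.

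**Definition 5.** For a family $\mathcal Z$ and $d\in\mathcal L$, define

$$\gamma(d)=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\sum_j\varphi_d(x_j):\ x_j\in\mathcal F,\ \Big\|d-\sum_jx_j\Big\|<\varepsilon\Big\}\in[0,+\infty],$$

where the sums are finite. The *elementary constraint qualification* $\mathcal Z$-ECQ holds at $\bar\zeta$ if $\gamma(d)=0$ for every elementary direction $d$ of $\mathcal L$.

Thus each elementary direction must be approximated by sums of feasible directions that stay close to its cell.

**Lemma 3.** *Let $d\in\mathcal L$.*

*(a) $\gamma(d)=\sup\{-\langle\xi,d\rangle:\ \langle\xi,x\rangle+\varphi_d(x)\ge0\ \ \forall x\in\mathcal F\}$.*

*(b) If $d$ is a finite sum of vectors of $\operatorname{cl}\mathcal F\cap\Sigma(d)$, then $\gamma(d)=0$.*

*(c) If $\Sigma(d)=\mathbb R_+d$, then $\gamma(d)=0$ iff $d\in\operatorname{cl}\mathcal F$.*

**Proof.** (a) The function $v(z)=\inf\{\sum_j\varphi_d(x_j):x_j\in\mathcal F,\ \sum_jx_j=z\}$ is nonnegative and sublinear, with $v(0)=0$. Its closure takes the value $\gamma(d)$ at $d$. Moreover, $\langle-\xi,\cdot\rangle\le v$ on $\mathbb R^n$ iff $\langle-\xi,\cdot\rangle\le\varphi_d$ on $\mathcal F$. Apply (F4).

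(b) Approximate each summand by vectors of $\mathcal F$ and use the continuity of $\varphi_d$.

(c) One implication follows from (b). If $d\notin\operatorname{cl}\mathcal F$, then $\varphi_d$ has no zero among the unit vectors of $\operatorname{cl}\mathcal F$. By compactness, $\varphi_d(x)\ge\delta\|x\|$ on $\mathcal F$ for some $\delta>0$. Hence $\gamma(d)\ge\delta\|d\|>0$. □

**Remark 1.** For $\mathcal Z=\{\mathbb R^n\}$, every direction of $\mathcal L$ is elementary, and $\mathcal Z$-ECQ is the Abadie-type condition $\mathcal L\subseteq\operatorname{cl}\mathcal F$. For $\mathcal Z=\emptyset$, we have $\varphi_d=0$. By Lemma 2, $\mathcal Z$-ECQ is then the Guignard-type condition $\mathcal L\subseteq\operatorname{cl}\operatorname{cone}\mathcal F$.

### 3.2. Necessary Optimality Conditions

**Lemma 4.** *Let $\bar\zeta$ be a local minimizer of (1), let $f$ have a bounded directional upper convexificator on $\mathcal D$, and let $\mathcal F$ be admissible for $f$. Then $\sigma_C\ge0$ on $\operatorname{cl}\mathcal F$.*

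**Proof.** Since $\sigma_C$ is continuous, it suffices to consider $d\in\mathcal F$. If $d\in\mathcal F_{\rm rad}$, local minimality gives $0\le f^-(\bar\zeta,d)\le\sigma_C(d)$.

If $d\in\mathcal F_{\rm tan}$, choose $t_j\downarrow0$ and $d_j\to d$ with $d_j\in\mathcal D$ and $\bar\zeta+t_jd_j\in S$. Let $\ell$ be a Lipschitz constant of $f$, and fix $d'\in\mathcal D$. For large $j$,

$$f(\bar\zeta+t_jd')-f(\bar\zeta)\ge f(\bar\zeta+t_jd')-f(\bar\zeta+t_jd_j)\ge-\ell t_j\|d'-d_j\|.$$

Thus $\sigma_C(d')\ge f^+(\bar\zeta,d')\ge-\ell\|d'-d\|$. Let $d'\to d$ within $\mathcal D$. □

We now prove the main necessary condition.

**Theorem 1.** *Let $\bar\zeta$ be a local minimizer of (1). Assume that $f$ has a bounded directional upper convexificator on a cone $\mathcal D$ and that $\mathcal F$ is admissible for $f$. Suppose that, for some family $\mathcal Z$,*

*(B1) $C$ is $\mathcal Z$-adapted;*

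*(B2) $\mathcal Z$-ECQ holds at $\bar\zeta$.*

*Then*

$$0\in C+\operatorname{cl}\big(\operatorname{cone}\Gamma+N_{\mathcal D}(0)\big).\tag{3}$$

*If $\operatorname{cone}\Gamma+N_{\mathcal D}(0)$ is closed, then (2) holds and $\bar\zeta$ is GS-stationary.*

**Proof.** Let $d$ be an elementary direction of $\mathcal L$, and take $\xi$ and $\kappa$ from Lemma 1(b). By Lemma 4,

$$\langle\xi/\kappa,x\rangle+\varphi_d(x)\ge\sigma_C(x)/\kappa\ge0\qquad\forall x\in\mathcal F.$$

Lemma 3(a) and (B2) give $-\langle\xi/\kappa,d\rangle\le\gamma(d)=0$. Hence $\sigma_C(d)=\langle\xi,d\rangle\ge0$.

Now let $d\in\mathcal L$ be arbitrary. By Lemma 2, $d=\sum_jd_j$ with elementary directions $d_j\in\Sigma(d)$. Since $\sigma_C$ is linear on $\Sigma(d)$,

$$\sigma_C(d)=\sum_j\sigma_C(d_j)\ge0.$$

By (F1), $0\in C+\mathcal L^\circ$, which is (3). Under the closedness assumption, (3) is the same as (2). □

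**Remark 2.** Under the assumptions of ([13], Theorem 1), take $\mathcal D=\mathcal D_f$ and $\mathcal Z=\{\mathbb R^n\}$. Then (B1) is automatic. Condition (A1), the Abadie condition, star-shapedness and (A3) give, in this order,

$$\mathcal L=\Gamma^\circ\cap\mathcal D_f\subseteq T(S,\bar\zeta)\cap\mathcal D_f=\operatorname{cl}D(S,\bar\zeta)\cap\mathcal D_f=\operatorname{cl}\mathcal F_{\rm rad}.$$

So (B2) holds, and Theorem 1 contains that result. Example 2 shows that it is strictly more general. For $C^1$ data, the choice $\mathcal Z=\emptyset$, $\mathcal D=\mathbb R^n$, $\mathcal F=\mathcal F_{\rm tan}$ gives strong stationarity under the Guignard condition, as in [2].

The following converse holds for every constraint system, every cone $\mathcal D$ and every family $\mathcal Z$.

**Theorem 2.** *Suppose that $\mathcal Z$-ECQ fails at $\bar\zeta$ for $\mathcal F=\mathcal F_{\rm rad}$. Then there is an objective $f$, with a compact convex $\mathcal Z$-adapted directional upper convexificator $C$ on $\mathcal D$, for which $\bar\zeta$ is a global minimizer of (1) and (3) fails.*

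*If $S$ is locally star-shaped at $\bar\zeta$, the convexificator can be taken upper regular. If, in addition, $\mathcal D=\mathbb R^n$, then $f$ can be taken convex.*

**Proof.** Choose $d\in\mathcal L$ with $\gamma(d)>0$. By Lemma 3(a), there is $\xi$ with $\langle\xi,d\rangle<0$ such that $\phi=\langle\xi,\cdot\rangle+\varphi_d$ is nonnegative on $\mathcal F_{\rm rad}$.

The distance to a closed convex cone is the support function of the intersection of its polar with the unit ball. Applying this within each $Z_i$, we get $\phi=\sigma_C$, where

$$C=\xi+\sum_{i=1}^r\{z\in Z_i:\|z\|\le1,\ \langle z,d\rangle\le0\}.$$

This set is $\mathcal Z$-adapted by Lemma 1(a). Since $\sigma_C(d)=\langle\xi,d\rangle<0$, (F1) shows that (3) fails.

Define

$$f(\zeta)=\begin{cases}\max\{\phi(\zeta-\bar\zeta),0\},&\zeta\in S,\\ \phi(\zeta-\bar\zeta),&\zeta\notin S.\end{cases}$$

Then $f$ is continuous at $\bar\zeta$, and $\bar\zeta$ minimizes $f$ on $S$. Let $x\in\mathcal D$. If $x\in\mathcal F_{\rm rad}$, then $\phi(x)\ge0$, so $f(\bar\zeta+tx)=t\phi(x)$ for all $t>0$. Otherwise, $\bar\zeta+t_jx\notin S$ for some sequence $t_j\downarrow0$, and the same equality holds along this sequence. In both cases, $f^-(\bar\zeta,x)\le\sigma_C(x)$.

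If $S$ is locally star-shaped, then $(S-\bar\zeta)\cap\mathcal D\subseteq\mathcal F_{\rm rad}$. We may then take $f(\zeta)=\phi(\zeta-\bar\zeta)$ on $\bar\zeta+\mathcal D$ and $f(\zeta)=1$ elsewhere. This function has the additional properties stated. □

### 3.3. Differentiable Constraints

In this subsection, the constraint functions are $C^1$, their convexificators are their gradients, and $\mathcal D$ is a polyhedral convex cone. The objective may still be discontinuous. The cone $\operatorname{cone}\Gamma+N_{\mathcal D}(0)$ is now polyhedral, hence closed.

For $k\in I_{00}$, put $a_k=\nabla G_k(\bar\zeta)$ and $b_k=\nabla H_k(\bar\zeta)$. Define

$$\mathcal L_{VC}=\{d\in\mathcal L:\langle a_k,d\rangle\langle b_k,d\rangle\le0\ \ \forall k\in I_{00}\}.$$

This cone is the union, over $J\subseteq I_{00}$, of the polyhedral cones

$$B_J=\{d\in\mathcal L:\ \langle a_k,d\rangle\le0\ (k\in J),\ \ \langle b_k,d\rangle=0\ (k\in I_{00}\setminus J)\}.$$

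The piecewise Abadie condition

$$\operatorname{cl}\mathcal F=\mathcal L_{VC}\tag{4}$$

holds for affine constraints, because $(S-\bar\zeta)\cap\mathcal D$ then coincides with $\mathcal L_{VC}$ near the origin.

For $\mathcal D=\mathbb R^n$ and $\mathcal F=\mathcal F_{\rm tan}$, condition (4) is the MPVC-ACQ of [1,3]. It follows from MPVC-LICQ, which is the linear independence of the gradients of $g_i$ $(i\in I_g)$, $h_j$, $H_k$ $(k\in I_0)$ and $G_k$ $(k\in I_{+0}\cup I_{00})$. Indeed, these functions can then be completed to local coordinates.

**Theorem 3.** *Assume (4). Then $\mathcal Z$-ECQ holds iff, for every elementary direction $d$ of $\mathcal L$, there is $u\in\Lambda$ such that*

$$\langle a_k,d+u\rangle\le0\quad\text{for all }k\in I_{00}\text{ with }\langle b_k,d\rangle>0.\tag{5}$$

*If every $Z_i$ is a line, only finitely many systems (5) have to be solved.*

**Proof.** Each $b_k$ is nonnegative on $\mathcal L$ and therefore vanishes on $\Lambda$. Hence $\Lambda\subseteq\mathcal L_{VC}$, and (5) says that $d+u\in\mathcal L_{VC}$. If (5) holds, then $d=(d+u)+(-u)$ is a sum of two vectors of $\operatorname{cl}\mathcal F\cap\Sigma(d)$. So $\gamma(d)=0$ by Lemma 3(b).

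Conversely, let $d$ be elementary with $\gamma(d)=0$. If $d\in\Lambda$, then (5) imposes no condition, so assume $d\notin\Lambda$. Apply (F2) to each $B_J$ together with the cones $K_i$ from the proof of Lemma 1(b). This gives $c>0$ such that every $x\in\mathcal L_{VC}$ lies within distance $c\varphi_d(x)$ of $\mathcal L_{VC}\cap\Sigma(d)$.

By Definition 5, $d$ belongs to the closure of $\operatorname{cone}(\mathcal L_{VC}\cap\Sigma(d))$. This cone is finitely generated, hence closed. Thus $d=\sum_jx_j$ with $x_j\in\mathcal L_{VC}\cap\Sigma(d)$. Since $d$ is elementary, each $x_j$ lies in $\Lambda+\mathbb R_+d$. At least one of them has the form $t(d+u)$ with $t>0$ and $u\in\Lambda$, which proves (5).

Finally, a family of lines has finitely many cells. Each polyhedral cone $\mathcal L\cap\Sigma(d)$ has finitely many extreme rays modulo $\Lambda$. Solvability of (5) is unchanged by positive scaling of $d$ and by adding a vector of $\Lambda$. □

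Although linear independence does not suffice for arbitrary nonsmooth objectives, it suffices for the following class.

**Corollary 1.** *Let $\bar\zeta$ be a local minimizer of (1) satisfying MPVC-LICQ, and let $\mathcal D=\mathbb R^n$. Suppose that $f$ is locally Lipschitz, that $f^+(\bar\zeta,\cdot)\le\sigma_C$, and that $C$ is adapted to the lines spanned by*

$$a_i,\quad b_i,\quad a_i-a_j,\quad b_i-b_j,\quad a_i+b_j\qquad(i,j\in I_{00}).$$

*Then $\bar\zeta$ is GS-stationary.*

**Proof.** List the vectors $b_k$ and $-a_k$, $k\in I_{00}$, as $w_1,\dots,w_s$. The given lines are those spanned by the $w_i$ and the differences $w_i-w_j$. Let $d\in\mathcal L$. By MPVC-LICQ, there is a vector $v$, orthogonal to the remaining active gradients, with

$$\langle w_i,v\rangle=\min\{\langle w_i,d\rangle,0\}\qquad(i=1,\dots,s).$$

Then $\langle w_i,d-v\rangle=\max\{\langle w_i,d\rangle,0\}$. It follows that $v\in B_\emptyset$ and $d-v\in B_{I_{00}}$.

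The maps $t\mapsto\min\{t,0\}$ and $t\mapsto\max\{t,0\}$ are nondecreasing and vanish at zero. Hence both $v$ and $d-v$ lie in $\Sigma(d)$. By (4) and Lemma 3(b), $\gamma(d)=0$ for $\mathcal F=\mathcal F_{\rm tan}$. Theorem 1 applies. □

**Remark 3.** The Lovász extension $\psi$ of a submodular set function vanishing on the empty set is sublinear, and it is linear on each cone defined by an ordering of the coordinates [16]. Corollary 1 therefore covers $f=f_0+\psi\big((H_k,-G_k)_{k\in I_{00}}\big)$ for every $C^1$ function $f_0$. Maxima, sums of the largest entries and weighted total variations are examples of such $\psi$.

For arbitrary kinks, we can still bound the failure of (2), with a constant that depends only on an angle.

**Theorem 4.** *Let $\bar\zeta$ be a local minimizer of (1), let $f$ have a bounded directional upper convexificator on $\mathcal D$, and assume (4) for an admissible $\mathcal F$. Put $U=\operatorname{span}\{a_k:k\in I_{00}\}$ and $W=\operatorname{span}(\Gamma\cup\mathcal D^\circ)$. Suppose that, for some $\vartheta\in(0,\pi/2]$,*

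$$|\langle\alpha,\beta\rangle|\le\cos\vartheta\,\|\alpha\|\,\|\beta\|\qquad\forall\alpha\in U,\ \beta\in W.$$

*Then*

$$\operatorname{dist}\big(0,\ C+\operatorname{cone}\Gamma+N_{\mathcal D}(0)\big)\le\tfrac12\cot(\vartheta/2)\operatorname{diam}C.\tag{6}$$

Such an angle exists iff $U\cap W=\{0\}$. This is the case under MPVC-LICQ with $\mathcal D=\mathbb R^n$.

**Proof.** By Lemma 4, $\sigma_C\ge0$ on $B_\emptyset$ and on $B_{I_{00}}$. Their polars are $\mathcal L^\circ+\operatorname{span}\{b_k\}\subseteq W$ and $\mathcal L^\circ+\operatorname{cone}\{a_k\}$. By (F1), there are $\xi_1\in C\cap W$, $\xi_2\in C$, $w\in\mathcal L^\circ$ and $\alpha\in U$ with $\xi_2+w+\alpha=0$. Put $\beta=-w-\xi_1\in W$. Then

$$\tfrac12(\xi_1+\xi_2)+w=-\tfrac12(\alpha+\beta),\qquad \xi_1-\xi_2=\alpha-\beta .$$

With $s=\|\alpha\|^2+\|\beta\|^2$, we have $2|\langle\alpha,\beta\rangle|\le s\cos\vartheta$. Hence

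$$\|\alpha+\beta\|^2\le s(1+\cos\vartheta),\qquad\|\alpha-\beta\|^2\ge s(1-\cos\vartheta).$$

Therefore $\|\alpha+\beta\|\le\cot(\vartheta/2)\|\xi_1-\xi_2\|$, which gives (6). □

The next example shows that the constant in (6) is optimal for every angle.

**Example 1.** Let $a,b\in\mathbb R^2$ be unit vectors with $\langle a,b\rangle=\cos\vartheta$, where $\vartheta\in(0,\pi/2]$. Consider the single pair $G=\langle a,\cdot\rangle$, $H=\langle b,\cdot\rangle$ and the objective $f=\max\{-G,-H\}$, with $\mathcal D=\mathbb R^2$. The origin is a global minimizer and satisfies MPVC-LICQ.

Here $C=[-a,-b]$ and $\Gamma=\{-b\}$. Every point of $C+\operatorname{cone}\Gamma$ has the form $-(sa+tb)$ with $s,t\ge0$ and $s+t\ge1$. Its inner product with the unit vector $-(a+b)/\|a+b\|$ is $(s+t)\cos(\vartheta/2)$. So the left side of (6) is at least $\cos(\vartheta/2)$. Since $\operatorname{diam}C=2\sin(\vartheta/2)$, equality holds in (6).

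In particular, the origin is not GS-stationary. Thus Corollary 1 becomes false if the vector $a_k-b_k$ is added to its list.

## 4. Kinks along the Edges of a Graph

In this section, we compute the elementary directions for kinks of the form $|\zeta_i-\zeta_j|$. Let $\mathcal G$ be a connected graph on $V=\{0,1,\dots,n\}$. We use the conventions $d_0=0$ for $d\in\mathbb R^n$ and $e_0=0$, where $e_1,\dots,e_n$ is the standard basis. Let $\mathcal Z_{\mathcal G}$ consist of the lines spanned by $e_i-e_j$ for the edges $ij$ of $\mathcal G$.

Then $M=\{0\}$. Moreover, $x\in\Sigma(d)$ iff $x_i-x_j$ is a nonnegative multiple of $d_i-d_j$ on every edge.

For a nonempty proper subset $A$ of $V$, define $\chi_A\in\mathbb R^n$ by $(\chi_A)_i=1_A(i)-1_A(0)$. We call $A$ a *bond set* if both $A$ and $V\setminus A$ induce connected subgraphs. An *order cone* of $\mathcal G$ is a cone defined by inequalities $d_i\le d_j$ along some of the edges.

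**Theorem 5.** *Suppose that $\mathcal L$ is an order cone of $\mathcal G$. Then the nonzero elementary directions of $\mathcal L$ are the positive multiples of the vectors $\chi_A\in\mathcal L$ with $A$ a bond set. Moreover, $\mathcal Z_{\mathcal G}$-ECQ holds iff all these vectors belong to $\operatorname{cl}\mathcal F$.*

**Proof.** We have $\Lambda=\{0\}$, and $\Sigma(d)\subseteq\mathcal L$ for every $d\in\mathcal L$.

Let $d\ne0$ be elementary, and let $t_0<\dots<t_s$ be its distinct values on $V$. With $A_q=\{i\in V:d_i\ge t_q\}$, we have

$$d=\sum_{q=1}^s(t_q-t_{q-1})\chi_{A_q},\qquad\chi_{A_q}\in\Sigma(d).\tag{7}$$

Hence $d$ is a positive multiple of $\chi_A$ for $A=A_1$.

Suppose that $A$ splits into nonempty sets $A'$ and $A''$ with no edge between them. Then $\chi_A=\chi_{A'}+\chi_{A''}$. Across each edge, the difference of each summand is either zero or equal to that of $\chi_A$. So both summands lie in $\Sigma(d)$. But $\chi_{A'}$ is not a multiple of $\chi_A$, because it takes different values on $A'$ and $A''$. This contradicts the choice of $d$, so $A$ is connected. The same argument applied to $\chi_A=-\chi_{V\setminus A}$ shows that $V\setminus A$ is connected.

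Conversely, let $A$ be a bond set with $\chi_A\in\mathcal L$. Every $x\in\Sigma(\chi_A)$ is constant on $A$ and on $V\setminus A$, so it is a multiple of $\chi_A$. An edge joining the two sets shows that the factor is nonnegative. Thus $\Sigma(\chi_A)=\mathbb R_+\chi_A$, and $\chi_A$ is elementary. The last assertion follows from Lemma 3(c). □

Our first application concerns the problem

$$\min f(\zeta)\quad\text{s.t.}\quad\zeta_k\ge0,\quad G_k(\zeta)\,\zeta_k\le0\qquad(k=1,\dots,l),\tag{8}$$

where $l\le n$, $\bar\zeta=0$ and $G_k(0)=0$. We take $C_{\pm H_k}=\{\pm e_k\}$ and let $\mathcal G$ be the complete graph. Call $f$ *adapted* if it has a bounded directional upper convexificator on $\mathcal D$ whose convex hull is $\mathcal Z_{\mathcal G}$-adapted. For the complete graph, this includes every sum of a $C^1$ function and the Lovász extension of a submodular function.

**Corollary 2.** *(a) Let $\mathcal D$ be an order cone. Suppose that, for each $k$, there is a compact set $K_k$ with $G_k^+(0,\cdot)\le\sigma_{K_k}$ on $\mathcal D$ and*

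$$\alpha_k+\sum_{j\ne k}\max\{\alpha_j,0\}<0\qquad\forall\alpha\in K_k.$$

*If $f$ is adapted and the origin is a local minimizer of (8), then the origin is GS-stationary.*

*(b) Let $\mathcal D=\mathbb R^n$ and $G_k(\zeta)=\sum_j\alpha_{kj}\zeta_j$. The origin is GS-stationary for every adapted $f$ of which it is a local minimizer on $S$ iff*

$$\alpha_{kk}+\sum_{j\ne k}\max\{\alpha_{kj},0\}\le0\qquad(k=1,\dots,l).\tag{9}$$

**Proof.** The cone $\mathcal L=\{d\in\mathcal D:d_1,\dots,d_l\ge0\}$ is an order cone, and $\operatorname{cone}\Gamma+N_{\mathcal D}(0)$ is polyhedral. The vectors $\chi_A$ are the vectors $\pm1_B$ with $\emptyset\ne B\subseteq\{1,\dots,n\}$. If $-1_B\in\mathcal L$, then its first $l$ coordinates vanish, so it is a feasible direction.

(a) Let $1_B\in\mathcal L$ and $k\le l$. If $k\notin B$, then $\zeta_k=0$ along the ray through $1_B$. If $k\in B$, compactness gives $\sigma_{K_k}(1_B)<0$, so $G_k(t1_B)<0$ for small $t>0$. Thus $1_B\in\mathcal F_{\rm rad}$. Theorems 5 and 1 apply.

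(b) Here $S$ is a closed cone and $\mathcal F_{\rm rad}=S$. By Theorem 5, $\mathcal Z_{\mathcal G}$-ECQ holds iff $G_k(1_B)\le0$ whenever $k\in B$. The maximum of $G_k(1_B)$ over these sets $B$ is the left side of (9). Apply Theorems 1 and 2, recalling that (2), (3) and GS-stationarity are equivalent in this setting. □

**Remark 4.** For $n=l$ in part (b), the Guignard condition means $\alpha_{kk}\le0$ for all $k$. The Abadie condition means $\alpha_{kj}\le0$ for all $k$ and $j$. For $n\ge2$, condition (9) lies strictly between them.

In part (a), formula (7) shows that $\mathcal D$ has the same polar as the finite union of its rays $\mathbb R_+\chi_A$. We may replace $\mathcal D$ by this union, which is nonconvex in general. The assumptions on $f$ and $G_k$ are then needed only along finitely many rays.

The following example lies outside the scope of [13].

**Example 2.** Let $n=l\ge2$, and read indices cyclically in $\{1,\dots,n\}$. Consider (8) with

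$$G_k(\zeta)=\zeta_{k+1}-2\zeta_k-\zeta_k^2,$$
$$f(\zeta)=\langle c,\zeta\rangle+\sum_{1\le i<j\le n}|\zeta_i-\zeta_j|+\max\{0,\zeta_1,\dots,\zeta_n\}+\iota(\zeta),$$

where $\iota(\zeta)=0$ if $\zeta_1\le\zeta_2$ and $\iota(\zeta)=1$ otherwise. The function $f$ is discontinuous at the origin, and its cone of continuity directions is $\mathcal D=\{d:d_1\le d_2\}$. It has the upper regular directional convexificator

$$C=c+\sum_{1\le i<j\le n}[e_j-e_i,\ e_i-e_j]+\operatorname{co}\{0,e_1,\dots,e_n\}.$$

This set is $n$-dimensional, and it is adapted by Lemma 1(a). Corollary 2(a) applies with $K_k=\{e_{k+1}-2e_k\}$. Hence the origin is GS-stationary for every $c$ for which it is a local minimizer, for instance for $c=t(e_2-e_1)$ with $t\ge0$.

The Abadie condition fails, since $e_1+3e_2\in\Gamma^\circ\cap\mathcal D$ is not tangent to $S$. Local star-shapedness fails as well. For $s>0$, the point $\zeta=se_1+(2s+s^2)e_2$ is feasible, but $G_1(t\zeta)=t(1-t)s^2>0$ for $0<t<1$. MPVC-LICQ also fails, since there are $2n$ active gradients in $\mathbb R^n$.

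On a general graph, the criterion becomes a question about paths.

**Corollary 3.** *Let $\mathcal G$ be connected, $\mathcal D=\mathbb R^n$ and $\bar\zeta=0$. Suppose that the only constraints of (1) are the vanishing constraints with*

$$H_k(\zeta)=\zeta_{p_k}-\zeta_{q_k},\qquad G_k(\zeta)=\zeta_{r_k}-\zeta_{s_k},$$

*where each $p_kq_k$ is an edge, and use their gradients as convexificators. Suppose that, for every $k$, there are no vertex-disjoint paths joining $p_k$ to $r_k$ and $q_k$ to $s_k$. Then the origin is GS-stationary for every adapted $f$ of which it is a local minimizer on $S$. For $l=1$, the path condition is also necessary for this conclusion.*

**Proof.** The cone $\mathcal L$ is an order cone, and $\mathcal F_{\rm rad}=S$ is closed. Suppose that $A$ is a bond set with $\chi_A\in\mathcal L\setminus S$. Then $H_k(\chi_A)>0$ and $G_k(\chi_A)>0$ for some $k$. This means $p_k,r_k\in A$ and $q_k,s_k\notin A$. Since $A$ and $V\setminus A$ are connected, the two disjoint paths exist, contrary to the assumption. Theorems 5 and 1 give the first assertion.

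Now let $l=1$, and suppose that the two paths exist. Starting from their vertex sets, add the remaining vertices one at a time, each to a set that contains one of its neighbors. This is possible because $\mathcal G$ is connected. We obtain a bond set $A$ containing $p_1,r_1$ and neither of $q_1,s_1$. Then $\chi_A\in\mathcal L\setminus S$, and Theorems 5 and 2 give a convex adapted objective whose minimizer at the origin is not GS-stationary. □

**Remark 5.** The path condition holds if $\mathcal G$ is drawn without crossings in a disc and, for each $k$, the vertices $p_k,q_k,r_k,s_k$ are distinct and lie on the boundary in this cyclic order. Graphs without the two disjoint paths were characterized by Seymour [21] and Thomassen [22]. Related sign patterns appear in the theory of substitutes and complements in networks [23].

## 5. Conclusions

We have shown that the constraint qualification needed for strong stationarity of an MPVC is governed by the kinks of the objective. For a bounded directional upper convexificator and a closed multiplier cone, the elementary constraint qualification replaces the Abadie condition, local star-shapedness, (A1) and (A3) of [13]. Upper regularity is not needed either. For each family of kinks, the radial form of the condition is exactly what the closure form of the multiplier rule requires.

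When nothing is known about the kinks, the condition reduces to an Abadie-type condition. The gain therefore comes from structure in the objective. Theorem 4 bounds the residual without such structure, for smooth constraints satisfying the piecewise Abadie condition and an angle condition.

Two questions remain for future work. One is to extend the results to unbounded convexificators. The other is to describe the elementary directions of isotropic total variation, whose kinks are subspaces of dimension greater than one.
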